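\documentclass[11pt]{amsart}
\usepackage{amssymb,amsmath,bm}
\usepackage[colorlinks,citecolor=black]{hyperref}

\newcommand{\HH}{{\mathbb H}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\E}{{\mathbb E}}
\newcommand{\PP}{{\mathbb P}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\TT}{{\mathcal T}}
\newcommand{\va}{{\bm a}}
\newcommand{\ve}{{\bm e}}
\newcommand{\vx}{{\bm x}}
\newcommand{\vy}{{\bm y}}
\newcommand{\ma}{{\bm A}}
\newcommand{\mg}{{\bm G}}
\newcommand{\mx}{{\bm X}}
\newcommand{\mem}{{\bm E}_m}
\newcommand{\ii}{{\mathrm i}}
\newcommand{\e}{{\mathrm e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\title[The condition number for intensity measurements]{A Short Proof of the Condition Number Bounds in Phase Retrieval from Intensity Measurements}
\author{Claude}
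\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a short proof of the universal lower bounds of Peng, Han and Huang for the condition number of the intensity map $\Psi_\ma(\vx)=(|\va_j^*\vx|^2)_{1\le j\le m}$. Under the $\ell_2$ norm, the bounds $\sqrt3$ (real case) and $2$ (complex case) follow from one algebraic identity and at most three fixed pairs of signals. Under the $\ell_1$ norm, the real bound $m\tan\frac{\pi}{2m}$ follows from a telescoping sum, and only the complex bound $2$ uses an average. We also reprove the accompanying tightness results for harmonic frames and Gaussian matrices. In particular, one application of the triangle inequality replaces the long case analysis previously used to find the $\ell_1$ condition number of the harmonic frame.
\end{abstract}

\maketitle

\section{Introduction}

\subsection{Phase retrieval}
Let $\HH\in\{\R,\C\}$ and $\ma=(\va_1,\ldots,\va_m)^*\in\HH^{m\times d}$. In phase retrieval one observes
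\[
\Psi_\ma(\vx)=\bigl(|\va_1^*\vx|^2,\ldots,|\va_m^*\vx|^2\bigr)
\]
and seeks the signal $\vx\in\HH^d$ up to a scalar of modulus one. For generic $\ma$, these data determine every signal once $m\ge2d-1$ over $\R$ \cite{BCE} or $m\ge4d-4$ over $\C$ \cite{CEHV}. The survey \cite{GKR} describes the theory and its origins in imaging.

\subsection{Stability of phase retrieval}
Sensitivity to noise is commonly expressed through Lipschitz bounds \cite{BCMN,GKR}. For $p\ge1$, let $L_p(\ma)$ and $U_p(\ma)$ be the infimum and the supremum of
\[
\frac{\|\Psi_\ma(\vx)-\Psi_\ma(\vy)\|_p}{\|\vx\vx^*-\vy\vy^*\|_*}
\qquad\text{over}\quad \vx\vx^*\ne\vy\vy^*,
\]
where $\|\cdot\|_*$ is the nuclear norm. The \emph{condition number} is $\beta_p(\ma)=U_p(\ma)/L_p(\ma)$, taken to be $+\infty$ if $L_p(\ma)=0$. We assume $d\ge2$ throughout, since $\beta_p(\ma)=1$ for every nonzero $\ma$ when $d=1$.

The main theorem of Peng, Han and Huang \cite{PHH} states that every $\ma\in\HH^{m\times d}$ satisfies
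\begin{equation}\label{eq:main}
\beta_1(\ma)\ge\begin{cases} m\tan\frac{\pi}{2m}>\frac\pi2,&\HH=\R,\\ 2,&\HH=\C,\end{cases}
\qquad
\beta_2(\ma)\ge\begin{cases}\sqrt3,&\HH=\R,\\ 2,&\HH=\C.\end{cases}
\end{equation}
They also show that the constants $\pi/2$, $\sqrt3$ and $2$ cannot be raised. Their examples are Gaussian matrices and the harmonic frame $\mem\in\R^{m\times2}$, whose rows are $(\cos\frac{j\pi}m,\sin\frac{j\pi}m)$ for $0\le j<m$.

\subsection{Our contributions}
The theorems below are those of \cite{PHH}; our contribution is to simplify their proofs. The complete proof of \eqref{eq:main} consists of the observation \eqref{eq:test} and Sections \ref{pf:l2}, \ref{pf:l1c} and \ref{pf:l1r}. It needs no formula for the Lipschitz constants. The other proofs concern tightness.

There are three main simplifications. First, both $\ell_2$ bounds are obtained by summing
\begin{equation}\label{eq:id}
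|s|^4+|t|^4=(|s|^2-|t|^2)^2+2(\re\bar st)^2+2(\im\bar st)^2
\end{equation}
over the rows of $\ma$. Second, the real $\ell_1$ bound needs only $m$ pairs of signals, whose contributions telescope. Third, the $\ell_1$ lower Lipschitz constant of $\mem$ is found by pairing each vertex of a regular $m$-gon with an opposite or nearly opposite vertex.

\subsection{Comparison to previous work}
Universal bounds of this kind were first obtained by Xia, Xu and Xu \cite{XXX} for the magnitude map $\vx\mapsto|\ma\vx|$. Xu, Xu and Zhang \cite{XXZ} related the planar case of that problem to extremal polygons. For the intensity map, Sun and Xu \cite{SX} extended the $\ell_1$ constants $\pi/2$ and $2$ to low-rank positive semidefinite sensing by Haar averaging, and removed the logarithm from the sample size in Theorem \ref{th:g1}. Their lower bound does not include the $\ell_2$ estimates or the refinement $m\tan\frac\pi{2m}$. For these, the closest work we know is \cite{PHH} itself. Table \ref{tab} compares the arguments.

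\begin{table}[ht]
\renewcommand\arraystretch{1.3}
\caption{Ingredients of the proofs.}\label{tab}
\centering\small
\begin{tabular}{|p{2.3cm}|p{5.5cm}|p{3.4cm}|}\hline
Result & In \cite{PHH} & In this paper\\\hline
$\beta_2\ge\sqrt3$ or $2$ & Formulas for $L_2$ and $U_2$, angular coordinates, two circle and two sphere averages & Identity \eqref{eq:id}\\\hline
$\beta_1\ge m\tan\frac\pi{2m}$ & Piecewise integration, a midpoint estimate in three cases, Jensen's inequality & A telescoping sum, Jensen's inequality\\\hline
$\beta_1(\mem)$ & Closed forms for a two-variable sum on many cells, compared case by case (Appendix B) & Triangle inequality, concavity of the sine\\\hline
\end{tabular}
\end{table}

Several ingredients are borrowed. The average in Section \ref{pf:l1c} is the one used in \cite{PHH,SX}, written more briefly, and we claim no new idea there. Unitary averaging and a symmetrization like that of Lemma \ref{le:mean} were applied earlier to quantum measurements in \cite{MWW}; for $p=1$, see also \cite[Lemma 3.2]{SX}. Identity \eqref{eq:id} is a form of the equation of the Bloch sphere, and our three test pairs are the eigenbases of the Pauli matrices. The tangent weights and the use of Jensen's inequality in Section \ref{pf:l1r} already occur in \cite[Lemma 4.5]{PHH}. The inequality proved there is a form of the classical perimeter bound for polygons containing a disc \cite{FT}; compare \cite{AHM}. The pairing in Section \ref{pf:h1} adapts the usual proof that a median minimizes the sum of absolute deviations. The net argument in the appendix is standard.

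\subsection{Notations}
When $\ma$ and $p$ are fixed we write $\Psi$, $L$ and $U$. The standard basis of $\HH^d$ is $\ve_1,\ldots,\ve_d$, and $\HH^2$ is identified with the span of $\ve_1,\ve_2$. We put
\[
s_j=\va_j^*\ve_1,\qquad t_j=\va_j^*\ve_2,\qquad w_j=|s_j|^2+|t_j|^2,
\]
and $\|\ma\|_{2\to q}=\max_{\|\vx\|_2=1}\|\ma\vx\|_q$. A standard Gaussian variable has law $\mathcal N(0,1)$ if $\HH=\R$, and independent $\mathcal N(0,1/2)$ real and imaginary parts if $\HH=\C$. A standard Gaussian matrix has independent entries of this kind. The letter $C$ denotes a sufficiently large absolute constant.

\subsection{Organization}
Section \ref{sec:pre} records what we need about $L$ and $U$. Sections \ref{sec:l2} and \ref{sec:l1} treat the $\ell_2$ and $\ell_1$ norms, and Section \ref{sec:dis} notes two consequences of the proofs. The appendix is used only for Gaussian matrices.

\section{Characterizing the Lipschitz constants}\label{sec:pre}
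If $\vx,\vy$ are orthonormal, then $\|\vx\vx^*\|_*=1$ and $\|\vx\vx^*-\vy\vy^*\|_*=2$. Applying the definitions to the pairs $(\vx,\bm 0)$ and $(\vx,\vy)$ gives
\begin{equation}\label{eq:test}
\|\Psi(\vx)\|_p\le U\qquad\text{and}\qquad\|\Psi(\vx)-\Psi(\vy)\|_p\ge2L.
\end{equation}
This is all that the proof of \eqref{eq:main} uses about $L$ and $U$.

For tightness we need their exact values; compare \cite[Theorem 2.1 and Corollary 2.3]{PHH}. For Hermitian $\mx$ let $\TT\mx=(\va_j^*\mx\va_j)_{j}$, so that $\Psi(\vx)=\TT(\vx\vx^*)$, and let
\[
\D=\{\lambda\vx\vx^*-(1-\lambda)\vy\vy^*:\ 0\le\lambda\le1,\ \vx,\vy\in\HH^d\text{ orthonormal}\}.
\]

\begin{lemma}\label{le:lift}
The constants $L$ and $U$ are the minimum and the maximum of $\|\TT\mx\|_p$ on $\D$. Moreover, $U=\|\ma\|_{2\to2p}^2$, and $\|\TT\mx\|_p\le U\|\mx\|_*$ for every Hermitian $\mx$.
\end{lemma}
\begin{proof}
Any difference $\vx\vx^*-\vy\vy^*$ has at most one positive and at most one negative eigenvalue. Hence $\D$ is exactly the set of such differences with nuclear norm one, which proves the first claim. For Hermitian $\mx$, the spectral theorem and the triangle inequality give $\|\TT\mx\|_p\le\|\ma\|_{2\to2p}^2\|\mx\|_*$. Equality holds for $\mx=\vx\vx^*$ when the unit vector $\vx$ maximizes $\|\ma\vx\|_{2p}$.
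\end{proof}

\section{The condition number under \texorpdfstring{$\ell_2$}{l2} norm}\label{sec:l2}
We begin with the $\ell_2$ half of \eqref{eq:main}.

\begin{theorem}\label{th:l2}
Let $\ma\in\HH^{m\times d}$. Then $\beta_2(\ma)\ge\sqrt3$ if $\HH=\R$, and $\beta_2(\ma)\ge2$ if $\HH=\C$.
\end{theorem}
\begin{proof}See Section \ref{pf:l2}.\end{proof}

The real bound is attained in the plane.

\begin{theorem}\label{th:h2}
If $m\ge3$, then $\beta_2(\mem)=\sqrt3$.
\end{theorem}
\begin{proof}See Section \ref{pf:h2}.\end{proof}

Random matrices approach both bounds in every dimension.

\begin{theorem}\label{th:g2}
Let $\ma\in\HH^{m\times d}$ be standard Gaussian. If $\HH=\R$, $0<\delta<4$ and $m\ge C\delta^{-4}d^2$, then $\beta_2(\ma)\le\sqrt3+\delta$ with probability at least $1-3\e^{-d}$. If $\HH=\C$ and $d$ is fixed, then $\beta_2(\ma)\to2$ almost surely as $m\to\infty$.
\end{theorem}
\begin{proof}See Section \ref{pf:g}.\end{proof}

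\subsection{Proof of Theorem \ref{th:l2}}\label{pf:l2}
Apply the second inequality of \eqref{eq:test} to the pair $\ve_1,\ve_2$, to the pair $(\ve_1\pm\ve_2)/\sqrt2$ and, if $\HH=\C$, to the pair $(\ve_1\mp\ii\ve_2)/\sqrt2$. The $j$th entry of $\Psi(\vx)-\Psi(\vy)$ is $|s_j|^2-|t_j|^2$, $2\re\bar s_jt_j$ and $2\im\bar s_jt_j$, respectively. Thus
\[
\sum_j(|s_j|^2-|t_j|^2)^2\ge4L^2,\qquad
\sum_j(\re\bar s_jt_j)^2\ge L^2,\qquad
\sum_j(\im\bar s_jt_j)^2\ge L^2,
\]
the last in the complex case only. Summing \eqref{eq:id} over the rows now gives
\[
2U^2\ge\|\Psi(\ve_1)\|_2^2+\|\Psi(\ve_2)\|_2^2=\sum_j\bigl(|s_j|^4+|t_j|^4\bigr)\ge
\begin{cases}6L^2,&\HH=\R,\\ 8L^2,&\HH=\C,\end{cases}
\]
as required. \qed

\subsection{Proof of Theorem \ref{th:h2}}\label{pf:h2}
Let $\mx=\lambda\vx\vx^*-(1-\lambda)\vy\vy^*\in\D$ with $\vx=(\cos\frac\theta2,\sin\frac\theta2)^\top$. For the harmonic frame, $(\TT\mx)_j=\lambda-\sin^2(\frac{j\pi}m-\frac\theta2)$, that is,
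\begin{equation}\label{eq:z}
(\TT\mx)_j=\frac{z_j-c}2,\qquad z_j=\cos\Bigl(\frac{2\pi j}m-\theta\Bigr),\qquad c=1-2\lambda\in[-1,1].
\end{equation}
Since $m\ge3$, we have $\sum_jz_j=0$ and $\sum_jz_j^2=m/2$. Hence $\|\TT\mx\|_2^2=m(1+2c^2)/8$, and Lemma \ref{le:lift} gives $L^2=m/8$ and $U^2=3m/8$. \qed

\section{The condition number under \texorpdfstring{$\ell_1$}{l1} norm}\label{sec:l1}
The next two theorems form the $\ell_1$ half of \eqref{eq:main}.

\begin{theorem}\label{th:l1c}
Every $\ma\in\C^{m\times d}$ satisfies $\beta_1(\ma)\ge2$.
\end{theorem}
\begin{proof}See Section \ref{pf:l1c}.\end{proof}

\begin{theorem}\label{th:l1r}
Every $\ma\in\R^{m\times d}$ satisfies $\beta_1(\ma)\ge m\tan\frac\pi{2m}>\frac\pi2$, where $\tan\frac\pi2=+\infty$.
\end{theorem}
\begin{proof}See Section \ref{pf:l1r}.\end{proof}

Tightness is again shown by harmonic frames and by Gaussian matrices.

\begin{theorem}\label{th:h1}
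If $m\ge3$, then
\[
\beta_1(\mem)=\begin{cases}m\tan\frac\pi{2m}\big/\cos\frac\pi{2m},&m\text{ odd},\\[2pt] \frac m2\tan\frac\pi m,&m\text{ even}.\end{cases}
\]
\end{theorem}
\begin{proof}See Section \ref{pf:h1}.\end{proof}

\begin{theorem}\label{th:g1}
Let $\ma\in\HH^{m\times d}$ be standard Gaussian, $0<\delta<0.4$ and $m\ge C\delta^{-2}\log(1/\delta)\,d$. With probability at least $1-3\e^{-d}$, we have $\beta_1(\ma)\le\frac\pi2+\delta$ if $\HH=\R$, and $\beta_1(\ma)\le2+\delta$ if $\HH=\C$.
\end{theorem}
\begin{proof}See Section \ref{pf:g}.\end{proof}

\subsection{Proof of Theorem \ref{th:l1c}}\label{pf:l1c}
Let $\vx,\vy$ be a uniformly random orthonormal basis of $\C^2$. By unitary invariance, $(|\va_j^*\vx|^2,|\va_j^*\vy|^2)$ has the law of $w_j(\tau,1-\tau)$, where $\tau=|x_1|^2$. The variable $\tau$ is uniform on $[0,1]$: realizing $\vx$ as a normalized Gaussian vector gives $\tau=\eta_1/(\eta_1+\eta_2)$ with $\eta_1,\eta_2$ independent standard exponentials. Therefore $|2\tau-1|$ has the same law as $\tau$, and \eqref{eq:test} yields
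\[
2L\le\E\|\Psi(\vx)-\Psi(\vy)\|_1=\E\|\Psi(\vx)\|_1\le U,
\]
as required. \qed

\subsection{Proof of Theorem \ref{th:l1r}}\label{pf:l1r}
Write $(s_j,t_j)=\sqrt{w_j}\,(\cos\frac{\varphi_j}2,\sin\frac{\varphi_j}2)$. If $\vx,\vy$ are obtained by rotating $\ve_1,\ve_2$ through the angle $\frac\theta2+\frac\pi4$, the $j$th entry of $\Psi(\vx)-\Psi(\vy)$ is $w_j\sin(\varphi_j-\theta)$. So \eqref{eq:test} gives
\[
\sum_jw_j\le2U\qquad\text{and}\qquad g(\theta):=\sum_jw_j|\sin(\theta-\varphi_j)|\ge2L\quad\text{for all }\theta.
\]
Without changing $g$, we may reduce the angles modulo $\pi$ and order them so that $0\le\varphi_1\le\dots\le\varphi_m<\pi$. If they all coincide, then $g(\varphi_1)=0$ and $\beta_1(\ma)=+\infty$. Otherwise set $\varphi_{k+m}=\varphi_k+\pi$ and $h_k=(\varphi_{k+1}-\varphi_k)/2$, so that $h_1,\ldots,h_m$ lie in $[0,\frac\pi2)$ and sum to $\frac\pi2$.

For every $j$ we have
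\begin{equation}\label{eq:tel}
\sum_{k=1}^m\bigl(|\sin(\varphi_k-\varphi_j)|+|\sin(\varphi_{k+1}-\varphi_j)|\bigr)\tan h_k=2.
\end{equation}
Indeed, by periodicity we may sum over $j\le k<j+m$, where both sines are nonnegative. Since $(\sin a+\sin b)\tan\frac{b-a}2=\cos a-\cos b$, the sum telescopes to $\cos0-\cos\pi$.

Multiply \eqref{eq:tel} by $w_j$, sum over $j$, and use the convexity of the tangent:
\[
4U\ge2\sum_jw_j=\sum_{k=1}^m\bigl(g(\varphi_k)+g(\varphi_{k+1})\bigr)\tan h_k
\ge4L\sum_{k=1}^m\tan h_k\ge4Lm\tan\frac\pi{2m}.
\]
This is the stated bound. \qed

\subsection{Proof of Theorem \ref{th:h1}}\label{pf:h1}
We use \eqref{eq:z}, with indices modulo $m$. By Lemma \ref{le:lift}, $U=\|\mem\|_{2\to2}^2=m/2$, and $2L$ is the minimum of $\sum_j|z_j-c|$ over $\theta\in\R$ and $|c|\le1$. Let $n=\lfloor m/2\rfloor$ and pair $j$ with $j+n$. The triangle inequality gives
\begin{equation}\label{eq:pair}
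\sum_j|z_j-c|\ge\frac12\sum_j|z_j-z_{j+n}|=\sin\frac{n\pi}m\cdot S\Bigl(\theta-\frac{n\pi}m\Bigr),
\end{equation}
where $S(t)=\sum_j|\sin(\frac{2\pi j}m-t)|$.

Put $q=m$ for odd $m$ and $q=m/2$ for even $m$. Modulo $\pi$, the angles $2\pi j/m$ run through the multiples of $\pi/q$, each $m/q$ times. Thus $S$ has period $\pi/q$ and is concave on $[0,\pi/q]$, so its minimum is
\[
S(0)=\frac mq\sum_{k=0}^{q-1}\sin\frac{k\pi}q=\frac mq\cot\frac\pi{2q}.
\]

Now take $\theta=n\pi/m$ and $c=\cos\theta$. Then $z_j\ge c$ for $0\le j\le n$, and $z_j\le c$ for $n\le j\le m$. As $2n\le m\le2n+1$, the number $c$ lies between $z_j$ and $z_{j+n}$ for every $j$, so \eqref{eq:pair} is an equality. Hence $2L=S(0)\sin\frac{n\pi}m$ and
\[
\beta_1(\mem)=\frac{q\tan\frac\pi{2q}}{\sin\frac{n\pi}m}.
\]
The denominator equals $\cos\frac\pi{2m}$ for odd $m$ and $1$ for even $m$. \qed

\subsection{Proof of Theorems \ref{th:g2} and \ref{th:g1}}\label{pf:g}
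Let $u_p,l_p$ be the constants of Lemma \ref{le:mean}. Their ratio $\bar\beta=u_p/l_p\le2$ is the claimed limiting value in each case. Put $\varepsilon=\delta/32<1/8$.

Suppose first that $\HH=\R$ or $p=1$. Lemma \ref{le:norm} with $t=\sqrt{2d}$ shows that, with probability at least $1-2\e^{-d}$,
\[
\sqrt U=\|\ma\|_{2\to2p}\le(u_pm^{1/p})^{1/2}+3\sqrt d.
\]
In the complex case we apply that lemma to the real $m\times2d$ matrix $\mg=\sqrt2\,(\re\ma,\im\ma)$. This suffices because $\ma$ is $\mg$ composed with the isometry $\vx\mapsto(\vx,\ii\vx)/\sqrt2$. The hypotheses ensure $m\ge(81d/\varepsilon^2)^p$, and $u_p\ge1$, so $U\le(1+\varepsilon)u_pm^{1/p}$. They also allow us to apply Lemma \ref{le:net}. With probability at least $1-3\e^{-d}$, therefore,
\[
\frac LU\ge\frac{1-\varepsilon}{(1+\varepsilon)\bar\beta}-\varepsilon\ge\frac{1-4\varepsilon}{\bar\beta},
\]
and $\beta_p(\ma)\le(1+8\varepsilon)\bar\beta\le\bar\beta+\delta$.

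If $\HH=\C$ and $p=2$, apply the strong law of large numbers to the finitely many coefficients of the quadratic form $m^{-1}\|\TT\mx\|_2^2$. Almost surely it converges to $\E|\va_1^*\mx\va_1|^2$ uniformly on $\D$. Lemmas \ref{le:lift} and \ref{le:mean} then give $\beta_2(\ma)\to u_2/l_2=2$. \qed

\section{Discussion}\label{sec:dis}
The proofs give slightly more information than \eqref{eq:main}.

\paragraph{\textit{Explicit Test Signals.}}
The $\ell_2$ bounds already hold when $\Psi_\ma$ is restricted to $\bm0$ and four unit vectors in the real case, or six in the complex case. These vectors do not depend on $\ma$. The real $\ell_1$ bound is witnessed by one of $m$ orthonormal pairs read off from the rows of $\ma$.

\paragraph{\textit{Other Norms.}}
Section \ref{pf:l1c} rests on an equality of distributions. Taking $p$th moments there gives $(2L_p)^p\le U_p^p$, so $\beta_p(\ma)\ge2$ for every complex $\ma$ and every $1\le p<\infty$.

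\appendix
\section{Technical lemmas}
Here $p\in\{1,2\}$, the matrix $\ma\in\HH^{m\times d}$ is standard Gaussian, and $\xi,\xi'$ are independent standard Gaussian variables in $\HH$.

\begin{lemma}\label{le:mean}
The maximum and the minimum of $(\E|\va_1^*\mx\va_1|^p)^{1/p}$ over $\mx\in\D$ are
\[
u_p=\bigl(\E|\xi|^{2p}\bigr)^{1/p}\qquad\text{and}\qquad
l_p=\tfrac12\Bigl(\E\bigl||\xi|^2-|\xi'|^2\bigr|^p\Bigr)^{1/p}.
\]
Over $\R$, $(u_1,l_1)=(1,\frac2\pi)$ and $(u_2,l_2)=(\sqrt3,1)$. Over $\C$, $(u_1,l_1)=(1,\frac12)$ and $(u_2,l_2)=(\sqrt2,\frac1{\sqrt2})$.
\end{lemma}
\begin{proof}
The variable $\va_1^*\mx\va_1$ has the law of $\lambda|\xi|^2-(1-\lambda)|\xi'|^2$. Its $p$th absolute moment is convex in $\lambda$ and symmetric about $\frac12$, hence largest at $\lambda=1$ and smallest at $\lambda=\frac12$. Over $\R$, $(\xi^2-\xi'^2)/2$ is the product of the independent standard Gaussians $(\xi\pm\xi')/\sqrt2$. Over $\C$, $|\xi|^2$ and $|\xi'|^2$ are standard exponentials, and by memorylessness so is their absolute difference. The listed values follow.
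\end{proof}

\begin{lemma}\label{le:net}
If $0<\varepsilon\le1/8$ and $m\ge C\varepsilon^{-2}\log(1/\varepsilon)\,d$, then with probability at least $1-\e^{-d}$,
\[
L\ge(1-\varepsilon)\,l_p\,m^{1/p}-\varepsilon U.
\]
\end{lemma}
\begin{proof}
Fix $\mx\in\D$ and let $Z_j=|\va_j^*\mx\va_j|^p$. Then $\E Z_j\ge l_p^p\ge\frac12$, and Minkowski's inequality gives $\E Z_j^2\le\E|\xi|^{4p}\le105$. As in \cite{M}, the inequality $\e^{-x}\le1-x+x^2/2$ for $x\ge0$ gives $\E\,\e^{r(\E Z_j-Z_j)}\le\e^{105r^2/2}$ for $r\ge0$. Markov's inequality with $r=\varepsilon/210$ yields
\[
\PP\bigl(\|\TT\mx\|_p<(1-\varepsilon)l_pm^{1/p}\bigr)
\le\PP\Bigl(\sum_j(\E Z_j-Z_j)>\frac{\varepsilon m}2\Bigr)\le\e^{-\varepsilon^2m/840}.
\]
The map $(\vx,\vy)\mapsto\vx\vx^*-\vy\vy^*$ is $2$-Lipschitz from the unit sphere of $\HH^{2d}$ to the nuclear norm, and $\D$ is the image of a subset of that sphere. By the volume bound, $\D$ has an $\varepsilon$-net of at most $(1+4/\varepsilon)^{4d}$ of its points. A union bound shows that $\|\TT\mx\|_p\ge(1-\varepsilon)l_pm^{1/p}$ on the whole net with probability at least $1-\e^{-d}$. By Lemma \ref{le:lift}, passing from the net to $\D$ costs at most $\varepsilon U$.
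\end{proof}

The last lemma is the standard operator norm estimate for Gaussian matrices.

\begin{lemma}[{\cite[Theorem II.13]{DS}, \cite[Lemma A.5]{CLM}}]\label{le:norm}
Let $\mg\in\R^{m\times n}$ be standard Gaussian and $t>0$. Each of the inequalities
\[
\|\mg\|_{2\to2}\le\sqrt m+\sqrt n+t,\qquad\|\mg\|_{2\to4}\le(3m)^{1/4}+\sqrt n+t
\]
holds with probability at least $1-2\e^{-t^2/2}$.
\end{lemma}

\end{document}
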